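# Identifying Shared Thoughts by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents can communicate through latent thoughts only if those thoughts can be recovered from their states. Zheng et al. (2025) showed that a sparse Jacobian identifies the thoughts shared by any two agents. Their proof, like the earlier sparsity arguments it builds on, first matches every true latent variable to an estimated one. We show that no matching is needed. The change of latent variables sends each support subspace into its estimated counterpart, and sparsity forces equality. An invertible linear map preserves sums and intersections, so the theorem follows. The proof takes one paragraph and uses neither Hall's theorem nor determinants. The same identity gives their theorem on the structure of thoughts. Their remaining theorem, on private thoughts, is false as stated: we give a counterexample and the exact condition that repairs it.

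## 1 Introduction

Many latent processes can explain the same observations. Before treating a recovered variable as the thought of an agent, we need to know what all acceptable explanations have in common. Zheng et al. (2025) give an answer for estimators with a sparse Jacobian. Their first theorem, which we take as the main one, says that the thoughts shared by two agents are disentangled from the thoughts that only one of them holds.

That statement concerns a single block of variables, but its proof passes through the whole system. It applies Hall's marriage theorem to match all the latent coordinates, uses the matching to identify the entire dependency structure, and then returns to the shared block by contradiction. This suggests a question:

*Can a block of thoughts be identified without first matching its members?*

It can, if each set of thoughts is viewed as the subspace it spans. The size of the set is then a dimension, which an invertible change of variables preserves automatically.

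**Contributions:** We give a one-paragraph proof of the shared-thought theorem (Thm. 1), and a short deduction of the structure theorem from the same identity (Thm. 3). Both are proved at full strength, with no outside result beyond elementary linear algebra and the chain rule. We do not prove the private-thought theorem as originally stated, because it is false (Prop. 1). Thm. 2 determines what holds in its place. Our theorems are numbered as in Zheng et al. (2025).

## 2 Problem Formulation

We recall the setting of Zheng et al. (2025), fixing one communication round and dropping its index.

**Data-generating process.** Latent thoughts $Z\in\mathbb R^{n}$ generate the model states $H=f(Z)\in\mathbb R^{n_h}$. Agent $a$ owns the coordinates of $H$ indexed by $R_a\subseteq[n_h]$. The map $f$ is twice differentiable and invertible, in the usual sense of a diffeomorphism from the support of $Z$ onto that of $H$.

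An *estimate* is a second such model $(\hat f,\hat Z)$, with $\hat Z\in\mathbb R^n$ and $\hat f(\hat Z)\overset{d}{=}H$. The two sets of latent variables are related by the diffeomorphism $z=f^{-1}(\hat f(\hat z))$. Its Jacobian $m$ is invertible at every point, and

$$
m_{ik}=\frac{\partial Z_i}{\partial \hat Z_k},\qquad J_{\hat f}(\hat z)=J_f(z)\,m(z). \tag{1}
$$

**The structure of thoughts.** The *nonzero pattern* $B(\cdot)$ of a matrix-valued function is the binary matrix marking the entries that are not identically zero. The thoughts that influence coordinate $r$, and those held by agent $a$, are

$$
S_r=\{i: B(J_f)_{ri}=1\},\qquad I_a=\bigcup_{r\in R_a}S_r .
$$

The sets $\hat S_r$ and $\hat I_a$ are defined in the same way from $\hat f$.

***Example 1.*** Let $Z\sim\mathcal N(0,\mathrm{Id}_3)$ and

$$
f(z)=\big(\phi(z_1,z_2),\ \phi(z_3,z_2)\big),\qquad
\phi(u,v)=\big(u^2+v^2,\ (u-1)^2+v^2,\ u^2+(v-1)^2\big).
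$$

Agent 1 owns the first three coordinates and Agent 2 the last three. Then $I_1=\{1,2\}$ and $I_2=\{2,3\}$, so $Z_2$ is shared, while $Z_1$ and $Z_3$ are private.

**Support subspaces.** For $U\subseteq[n]$, let $\mathbb R^U$ be the span of the standard row vectors $e_i$ with $i\in U$. Then

$$
\dim\mathbb R^U=|U|,\qquad \mathbb R^{U\cup V}=\mathbb R^U+\mathbb R^V,\qquad \mathbb R^{U\cap V}=\mathbb R^U\cap\mathbb R^V. \tag{2}
$$

Since $e_iN$ is row $i$ of an $n\times n$ matrix $N$, we also have

$$
\mathbb R^U N\subseteq\mathbb R^V\iff N_{ik}=0\ \text{ for all } i\in U,\ k\notin V. \tag{3}
$$

## 3 Identifiability Theory

We treat shared thoughts (§3.1), private thoughts (§3.2), and the structure linking thoughts to agents (§3.3). The proofs are in Appx. A.

### 3.1 Identifiability of *Shared* Thoughts

The hypotheses of Zheng et al. (2025) take the following form in our notation.

**Assumption 1 (Variability).** There is a constant matrix $M$, with the same nonzero pattern as $m$, such that for every $r\in[n_h]$ the space $\mathbb R^{S_r}$ is spanned by rows $J_f(z)_{r,\cdot}$ taken at points $z$ where $J_f(z)_{r,\cdot}M\in\mathbb R^{\hat S_r}$.

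**Assumption 2 ($\ell_0$ regularization).** $\sum_r|\hat S_r|\le\sum_r|S_r|$.

**Theorem 1 (Shared thoughts).** *Under Assumptions 1 and 2, let $a,b$ be any two agents, and put $T=I_a\cap I_b$ and $\hat T=\hat I_a\cap\hat I_b$. Then $|T|=|\hat T|$, and every permutation $\pi$ of $[n]$ with $\pi(T)=\hat T$ satisfies, at every point,*

$$
\frac{\partial Z_i}{\partial\hat Z_{\pi(j)}}=0\qquad\text{for all } i\in T,\ j\notin T .
$$

**Interpretation and discussion.** The original theorem asks for one such permutation and for $j\in(I_a\cup I_b)\setminus T$, so it is contained in Thm. 1.

The proof shows that $\mathbb R^Tm=\mathbb R^{\hat T}$. This equality can also be read as $\mathbb R^{\hat T}m^{-1}=\mathbb R^T$, so the estimated shared thoughts have zero derivative in every true thought outside $T$. When both latent supports are convex, integrating along segments shows that $Z_T$ and $\hat Z_{\hat T}$ are functions of each other. This is block identifiability in the sense of von Kügelgen et al. (2021).

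**Assumptions.** Assumption 1 is unchanged from the source. The original proof expresses the regularization as $|\hat S_r|\le|S_r|$ for each row, and we need only the sum of these inequalities. The sum holds for any estimate of minimal $\ell_0$ norm, because the true model is a candidate. We do not require $M$ to be invertible.

### 3.2 Identifiability of *Private* Thoughts

Under the same hypotheses, Theorem 2 of Zheng et al. (2025) asserts that some permutation $\pi$ satisfies

$$
\frac{\partial Z_i}{\partial\hat Z_{\pi(j)}}=0\qquad\text{for all } i\in I_a\setminus I_b,\ j\in I_b. \tag{4}
$$

However, a shared thought can be added to a private one without creating any new dependency.

**Proposition 1 (A counterexample).** *In Example 1, take $\hat Z=(Z_1-Z_2,Z_2,Z_3)$ and $\hat f(\hat z)=f(\hat z_1+\hat z_2,\hat z_2,\hat z_3)$. This estimate satisfies Assumptions 1 and 2, and it minimizes every $|\hat S_r|$ among all estimates. Yet (4) fails for $(a,b)=(1,2)$ and every permutation $\pi$.*

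To state what is true, define for $i\in I_a$

$$
D_i=\bigcap_{r:\ i\in S_r}S_r .
$$

These are the thoughts that influence every coordinate that $Z_i$ influences.

**Theorem 2 (Private thoughts).** *Under Assumptions 1 and 2, for any two agents $a,b$ there is a permutation $\pi$ with $\pi(I_a)=\hat I_a$ and $\pi(I_b)=\hat I_b$. Call such a permutation aligned, and let $i\in I_a\setminus I_b$.*

1. *Every aligned $\pi$ satisfies $\partial Z_i/\partial\hat Z_{\pi(j)}=0$ for all $j\notin I_a$.*
2. *If $D_i\cap I_b=\emptyset$, every aligned $\pi$ satisfies $\partial Z_i/\partial\hat Z_{\pi(j)}=0$ for all $j\in I_b$.*
3. *If $D_i\cap I_b\ne\emptyset$, the same true model has an estimate that satisfies both assumptions and violates the conclusion of part 2 for every aligned $\pi$.*

**Interpretation and discussion.** The private thoughts of one agent are always separated from the private thoughts of the other. A private thought is guaranteed to be separated from the shared ones exactly when each shared thought misses some coordinate that it influences.

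The original argument correctly shows that the true shared thoughts do not depend on the estimated private ones. It then infers that the true private thoughts do not depend on the estimated shared ones. That step fails, because an invertible block-triangular matrix need not be block-diagonal.

### 3.3 The Structure of Thoughts

Thm. 1 recovers the size of one intersection. The sizes of all intersections determine the whole pattern.

**Theorem 3 (Structure of thoughts).** *Under Assumptions 1 and 2, $B(J_{\hat f})=B(J_f)P$ for some permutation matrix $P$.*

**Interpretation and discussion.** This is Theorem 3 of Zheng et al. (2025). The corresponding permutation sends every $S_r$ to $\hat S_r$, so it serves in Thms. 1 and 2 for all pairs of agents at once.

### 3.4 Discussion on Theoretical Contribution

The shortest earlier route we know is the matching argument of Lachapelle et al. (2022) and Zheng et al. (2022), which Zheng et al. (2025) adapt. It starts, as we do, from $\mathbb R^{S_r}M\subseteq\mathbb R^{\hat S_r}$. Even when condensed, it then takes four steps:

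1. Find a permutation with $m_{j,\pi(j)}\ne0$ for all $j$, by Hall's theorem or by expanding the determinant.
2. Deduce that $\pi(S_r)\subseteq\hat S_r$ for every $r$.
3. Use sparsity to make these inclusions equalities, which proves Thm. 3.
4. Transport the shared block through $\pi$ and read off the zeros of $m$.

Our proof deletes the first two steps by applying the sparsity count directly to the starting inclusion. Step 1 is the only one that calls on an auxiliary existence result, and we use in its place only that an invertible linear map preserves dimension. The permutation is no longer constructed from $m$, since any relabeling of one shared block onto the other works. Thm. 3 also ceases to be a prerequisite for Thm. 1.

The simplification we claim is for Thm. 1. For Thm. 3 alone, the two routes have similar length.

## 4 Related Works

**Identifiability through sparsity.** The spanning assumption, and its use to constrain a change of variables, go back to Lachapelle et al. (2022). Zheng et al. (2022) brought them to the Jacobian of the mixing function. The first step of our proof is theirs.

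Lachapelle and Lacoste-Julien (2022) and Lachapelle et al. (2024) describe the entanglement that a given graph permits under mechanism sparsity, and the sets $D_i$ play that role here. The closest precedent for our dimension count is in the latter paper (Prop. 4). To show that graph-preserving matrices are closed under inversion, it uses the fact that an invertible map of a support subspace into itself is onto. We apply this kind of count between the true and estimated supports, before any permutation is chosen.

More recently, Zheng et al. (2026a) state versions of the three theorems for arbitrary groups of observed variables, under the summed inequality of Assumption 2. Our proofs allow arbitrary sets $R_a$, so they cover the intersection, complement and structure statements there. The symmetric-difference statement is subject to the example in Prop. 1. Li et al. (2026) align several supports using a permutation obtained from one nonsingular Jacobian. Zheng et al. (2026b) handle nested supports when the change of variables is orthogonal, which excludes our counterexample.

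**Intersections of latent blocks.** Intersecting the spans of supports is a known tool for uniqueness in linear dictionary learning (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019). Yao et al. (2024) develop an algebra of identified blocks for multi-view models. There too, intersections are identifiable, while complements need a further hypothesis.

## 5 Conclusion

Shared thoughts and the structure of thoughts are identifiable for one reason: the change of variables carries each support subspace onto its estimate. This property passes to unions and intersections but not to set differences, which is why private thoughts need an extra condition. One *limitation* is inherited from the original theorem. Assumption 1 involves the estimate as well as the true model, and we do not address when a trained estimator satisfies it.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

*Proof.* Evaluate $m$ at an arbitrary point. Assumption 1 and linearity give $\mathbb R^{S_r}M\subseteq\mathbb R^{\hat S_r}$. Every zero of $M$ is a zero of $m$, so (3) gives $\mathbb R^{S_r}m\subseteq\mathbb R^{\hat S_r}$. Since $m$ is invertible, the two sides have dimensions $|S_r|$ and $|\hat S_r|$, and a strict inclusion for any $r$ would violate Assumption 2. Hence

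$$
\mathbb R^{S_r}m=\mathbb R^{\hat S_r}\qquad\text{for every } r. \tag{5}
$$

An invertible linear map preserves sums and intersections of subspaces, so by (2),

$$
\mathbb R^{T}m=\Big(\sum_{r\in R_a}\mathbb R^{S_r}m\Big)\cap\Big(\sum_{r\in R_b}\mathbb R^{S_r}m\Big)=\mathbb R^{\hat I_a}\cap\mathbb R^{\hat I_b}=\mathbb R^{\hat T}. \tag{6}
$$

Taking dimensions gives $|T|=|\hat T|$. If $\pi(T)=\hat T$, $i\in T$ and $j\notin T$, then $\pi(j)\notin\hat T$, and (3) gives $m_{i,\pi(j)}=0$. ∎

The step from (5) to (6) works for any set $U$ formed from the $S_r$ by unions and intersections. If $\hat U$ is formed from the $\hat S_r$ by the same formula, then at every point

$$
\mathbb R^Um=\mathbb R^{\hat U},\qquad\text{and so}\qquad |U|=|\hat U|. \tag{7}
$$

### A.2 Proof of Proposition 1

*Proof.* We have $u=(\phi_1-\phi_2+1)/2$ and $v=(\phi_1-\phi_3+1)/2$. Thus $f$ has an affine left inverse and is a smooth diffeomorphism onto its image. The same holds for $\hat f$, and $\hat f(\hat Z)=f(Z)$.

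In both models, the first three rows have support $\{1,2\}$ and the last three have support $\{2,3\}$. So Assumption 2 holds. The gradient of each component of $\phi$ takes every value in $\mathbb R^2$, so the rows $J_f(z)_{r,\cdot}$ span $\mathbb R^{S_r}$. The matrix

$$
m=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix}
$$

is constant, so by (1) Assumption 1 holds with $M=m$.

For minimality, write an arbitrary estimate as $f\circ g$, with $g$ a twice differentiable diffeomorphism onto $\mathbb R^3$. Each $f_r$ has a critical point at which its Hessian has rank two. At the preimage of that point, the Hessian of $f_r\circ g$ is $J_g^\top(\nabla^2f_r)J_g$, which also has rank two. Therefore at least two partial derivatives of $f_r\circ g$ are not identically zero, and $|\hat S_r|=2$ is minimal.

Finally, (4) requires $m_{1,\pi(2)}=m_{1,\pi(3)}=0$. The first row of $m$ has only one zero. ∎

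### A.3 Proof of Theorem 2

*Proof.* By (7), the sets $I_a$, $I_b$ and $I_a\cap I_b$ have the same sizes as their estimates. The same is then true of the four regions into which $I_a$ and $I_b$ divide $[n]$. Choosing a bijection on each region gives an aligned permutation.

*Part 1.* By (7) with $U=I_a$, row $i$ of $m$ vanishes outside $\hat I_a=\pi(I_a)$.

*Part 2.* Put $\hat D_i=\bigcap_{r:\,i\in S_r}\hat S_r$. Since $i\in D_i$, (7) with $U=D_i$ shows that row $i$ of $m$ vanishes outside $\hat D_i$. By (7) with $U=D_i\cap I_b$, the set $\hat D_i\cap\hat I_b$ is empty. So row $i$ vanishes on $\hat I_b=\pi(I_b)$.

*Part 3.* Choose $k\in D_i\cap I_b$, and note that $k\ne i$. Let $L=\mathrm{Id}+e_i^\top e_k$, and consider the estimate $\hat Z=L^{-1}Z$, $\hat f(\hat z)=f(L\hat z)$. Here $m=L$ is constant and $f$ is unchanged, so by (1) Assumption 1 holds with $M=L$.

The matrix $J_{\hat f}=J_fL$ is obtained by adding column $i$ of $J_f$ to column $k$. Every $S_r$ that contains $i$ already contains $k$, so $\hat S_r\subseteq S_r$, and Assumption 2 holds. In particular $\hat I_b\subseteq I_b$, and (7) forces $\hat I_b=I_b$. Any aligned $\pi$ therefore has $\pi(j)=k$ for some $j\in I_b$, and then $m_{i,\pi(j)}=L_{ik}=1$. ∎

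### A.4 Proof of Theorem 3

*Proof.* For $R\subseteq[n_h]$, let $c(R)$ count the columns of $B(J_f)$ whose set of nonzero rows is exactly $R$. Define $\hat c(R)$ likewise from $B(J_{\hat f})$. By (7),

$$
\sum_{R'\supseteq R}c(R')=\Big|\bigcap_{r\in R}S_r\Big|=\Big|\bigcap_{r\in R}\hat S_r\Big|=\sum_{R'\supseteq R}\hat c(R'),
$$

where both intersections are $[n]$ if $R$ is empty. By downward induction on $|R|$, the terms with $R'\supsetneq R$ cancel, leaving $c(R)=\hat c(R)$. The two patterns thus have the same columns with the same multiplicities, so $B(J_{\hat f})=B(J_f)P$ for a permutation matrix $P$. ∎
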